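# Weak static input raises the dimensionality of chaos in random neural networks at every gain, and strong input removes it with exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

The dimensionality of activity in a random recurrent network is a common baseline for neural recordings. Zhao, Pasek and Nemenman gave a saddle-point formula for it that includes static input and finite recording time. They found numerically, at four values of the gain, that it is non-monotonic in input strength. We prove a corrected, multi-trial form of their formula for the continuous-time network throughout the chaotic phase. The recording may contain any number of noise-free trials of fixed length, each started by an explicit annealing run. For every gain above one, we then prove that weak input increases the dimensionality, and that the dimensionality vanishes at the critical input with exponent 3/2 and an explicit prefactor. We also show that the orientation similarity between two contexts exceeds its random baseline by a factor that stays above one at the transition.

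## Significance Statement

Deciding whether a circuit is more than random requires reliable predictions for random circuits. Predictions of dimensionality rest on correlations too weak to appear in the usual mean-field limit theorems. We control these correlations rigorously and show that the rise and fall of dimensionality with input occurs at every coupling strength that supports chaos.

---

The network of Sompolinsky, Crisanti and Sommers [1] is the standard model of irregular activity generated by recurrence. Dynamical mean-field theory (DMFT) predicts chaos for gain $g>1$ [1, 2] and its suppression by strong input [3]. The rigorous limit theorems that we know of for such continuous-time networks describe single-neuron statistics on bounded time intervals; see [4] and the review and extensions in [5]. Dimensionality depends on cross-covariances of size $N^{-1/2}$ in the stationary state, so those theorems do not determine it.

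Clark, Abbott and Litwin-Kumar [6] computed the dimensionality without input by a cavity method. Shen and Hu [7] proposed that the whole covariance matrix matches that of a linear network. Clark [8] derived this by the cavity method, also for networks with nonzero mean activities. Closest to the present work, Zhao, Pasek and Nemenman [9] added a static random input of strength $I$ and a finite measurement window. These calculations are non-rigorous and assume a stationary state.

Here we prove the dimensionality formula for a recording protocol in which stationarity can itself be proved. The proof shows that the kernel printed in [9] needs a correction when $I>0$. We then determine how the dimensionality depends on $I$ at both ends of the chaotic phase, for all $g>1$.

## Results

### Model setup

The preactivations $h\in\mathbb R^N$ and rates $r_i=\phi(h_i)$ obey
$$dh=(-h+Jr+f)\,dt+\sqrt{2D(t)}\,dB,\qquad \phi(h)=\operatorname{erf}(\sqrt\pi h/2).\tag{1}$$
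The couplings $J_{ij}\sim\mathcal N(0,g^2/N)$ and inputs $f_i\sim\mathcal N(0,I^2)$ are independent. The Brownian motion $B$ serves only to prepare the state. During the recording $D=0$, and Eq. 1 is the deterministic model of [9].

Write $a=2/\pi$ and $S=\arcsin$. For centered jointly Gaussian $X,X'$ with variances $u,v$ and covariance $y$,
$$\mathbb E\,\phi(X)\phi(X')=F(u,v,y):=a\,S\Big(y\big/\sqrt{(a+u)(a+v)}\Big).$$
We measure dimensionality by the participation ratio
$$\mathrm{PR}(\Sigma)=\frac{(\operatorname{Tr}\Sigma)^2}{N\operatorname{Tr}\Sigma^2}.$$

### Stationary statistics under static input

The stationary DMFT autocovariance of $h$ is an even function solving
$$\Delta_\tau-\ddot\Delta_\tau=I^2+g^2F(\Delta_0,\Delta_0,\Delta_\tau),\qquad \dot\Delta_0=0 .\tag{2}$$
Call a solution *chaotic* if it decreases strictly on $\tau\ge0$ to a limit $\Delta_\infty\ge0$. The following is the usual phase diagram, made explicit for this $\phi$.

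**Lemma 1.** *For $g>1$, a chaotic solution exists exactly when $0\le I<I_c$, where*
$$I_c^2=\frac{g^4-1}{\pi}-\frac{2g^2}{\pi}\arcsin\frac{g^4-1}{g^4+1}.$$
*It is then unique.*

For $g=3$ this gives $I_c\approx4.21$; the numerical estimate in [9] is $4.15$. From now on $g>1$ and $0\le I<I_c$. Put
$$p=\frac{\Delta_0}{a+\Delta_0},\quad q=\frac{\Delta_\infty}{a+\Delta_0},\quad \iota=\frac{I^2}{a+\Delta_0},\quad \kappa=g^2(1-p),\quad \nu=\kappa S'(q).$$
The proof of Lemma 1 shows that $\nu<1$.

A typical neuron has preactivation $h_t=\sqrt{\Delta_\infty}\,z+\tilde h_t$. Here $z$ is a frozen standard Gaussian, and $\tilde h$ is an independent centered Gaussian with autocovariance $\Delta_\tau-\Delta_\infty$. Define
$$c_z(\tau)=\operatorname{Cov}\big(\phi(h_0),\phi(h_\tau)\mid z\big),\qquad \tilde C_\tau=\mathbb E_z\,c_z(\tau).$$
Let $\Gamma_j$ and $\Gamma'_l$ be independent sums of $j$ and $l$ independent unit exponentials, with empty sums equal to $0$. Set
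$$b_{jl}(z)=\mathbb E_\Gamma\, c_z(\Gamma_j-\Gamma_l'),\qquad \psi=\sum_{j,l\ge0}\nu^{j+l}\,\mathbb E_z\big[b_{jl}(z)^2\big],\qquad \mathrm{PR}_\infty=\frac{\tilde C_0^2}{\psi}.\tag{3}$$

### Annealing prepares the stationary state

In Methods we construct a deterministic schedule $D_*(t)\downarrow0$ that depends only on $g$ and $I$ (Eq. 12). It injects just enough noise to hold the mean-field variance at $\Delta_0$.

A *trial* starts from i.i.d. values $h_i(0)\sim\mathcal N(0,\Delta_0)$ and runs with $D=D_*$ until time $L$. It is then recorded on $[L,L+T]$ with $D=0$. Different trials share $J$ and $f$ and are otherwise independent.

The fluctuation in trial $k$ is $\tilde r^k(t)=r^k(t)-\mathbb E[r^k(t)\mid J,f]$. The covariance measured from $K$ trials is
$$\hat\Sigma=\frac1K\sum_{k=1}^K\hat\Sigma_k,\qquad \hat\Sigma_k=\frac1T\int_L^{L+T}\tilde r^k(t)\,\tilde r^k(t)^{\mathsf T}\,dt .$$
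We write $X\rightsquigarrow x$ if $\lim_{L\to\infty}\limsup_{N\to\infty}\mathbb P(|X-x|>\epsilon)=0$ for every $\epsilon>0$.

### The dimensionality formula holds throughout the chaotic phase

**Theorem 1.** *Fix $g>1$, $0\le I<I_c$ and $T>0$. For every sequence $K=K_N\ge1$,*
$$\frac{\mathrm{PR}(\hat\Sigma)}{\tilde C_0^2}\left[\psi+\frac{N}{KT}\int_{-T}^{T}\Big(1-\frac{|\tau|}{T}\Big)\tilde C_\tau^2\,d\tau\right]\rightsquigarrow1 .\tag{4}$$
*If $K\to\infty$, however slowly, then also*
$$\frac{(\operatorname{Tr}\hat\Sigma/N)^2}{Y}\rightsquigarrow\mathrm{PR}_\infty,\qquad Y=\frac1{K(K-1)}\sum_{k\ne k'}\frac{\operatorname{Tr}\hat\Sigma_k\hat\Sigma_{k'}}{N}.\tag{5}$$

Equation 4 covers total recording times $KT$ much smaller than, comparable to and much larger than $N$. In the last case $\mathrm{PR}(\hat\Sigma)\rightsquigarrow\mathrm{PR}_\infty$. Equation 5 shows that $\mathrm{PR}_\infty$ can be measured with far fewer than $N$ trials. Removing the diagonal terms is the bias correction of Chun et al. [10].

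At $I=0$, Eq. 3 is a time-domain form of the prediction of [6]. For $I>0$, it propagates the kernel $\mathbb E_z[c_z(\tau_1)c_z(\tau_2)]$. The kernel printed in the Methods of [9] is instead
$$\mathbb E_z[c_z(\tau_1)c_z(\tau_2)]+\mathbb E_z\big[\bar r_z^2\,(c_z(\tau_1)+c_z(\tau_2))\big],\qquad \bar r_z=\mathbb E[\phi(h_t)\mid z].$$
Read literally, it adds the positive quantity $2\sum_{j,l}\nu^{j+l}\mathbb E_z[\bar r_z^2b_{jl}(z)]$ to $\psi$. The extra term arises because the order parameter there averages $r_tr_s-\bar r^2$ over neurons. This differs from the average of $\tilde r_t\tilde r_s$ by cross terms that also fluctuate at order $N^{-1/2}$. This remark concerns the printed formula; we have not examined the numerics of [9].

### Dimensionality is non-monotonic in input strength at every gain

**Theorem 2.** *Fix any $g>1$.*

*(a) There are $c,I_0>0$ such that $\mathrm{PR}_\infty(I)\ge\mathrm{PR}_\infty(0)+cI^2$ for $0\le I\le I_0$.*

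*(b) As $I\uparrow I_c$,*
$$\mathrm{PR}_\infty(I)\sim\frac{3\sqrt{2g^4-1}}{4(\pi^2-9)\,g^4}\left[\frac{\pi(g^4+1)}{4g^4(g^4-1)}\,\big(I_c^2-I^2\big)\right]^{3/2}.$$

*In particular, $\mathrm{PR}_\infty$ attains its maximum strictly between $0$ and $I_c$.*

The proof of (a) identifies why the dimensionality rises. Weak input lowers the feedback factor $\nu$ at order $I^2$, and this outweighs any broadening of the autocorrelation. Differences between neurons reduce the dimensionality only at order $I^4$.

### Orientation similarity stays above the random baseline

Consider two contexts with the same $J$. The pairs $(f^1_i,f^2_i)$ are i.i.d. centered Gaussians with variances $I^2$ and correlation $\rho\in[0,1]$. Record $K$ trials in each context. As in [9], the orientation similarity is
$$\mathrm{OS}=\frac{\operatorname{Tr}\hat\Sigma^{(1)}\hat\Sigma^{(2)}}{\|\hat\Sigma^{(1)}\|_F\,\|\hat\Sigma^{(2)}\|_F}.$$
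Its mean under a random rotation of one matrix is the geometric mean of the two participation ratios.

Let $q_\rho$ be the unique solution in $[0,q]$ of $y=\rho\iota+\kappa S(y)$, and let $\nu_\rho=\kappa S'(q_\rho)$. Let $z_1,z_2$ be standard Gaussians with correlation $q_\rho/q$, which is irrelevant if $I=0$. Put
$$\psi_\rho=\sum_{j,l\ge0}\nu_\rho^{j+l}\,\mathbb E\big[b_{jl}(z_1)b_{jl}(z_2)\big],\qquad\text{so that }\psi_1=\psi .$$

**Theorem 3.** *Let $0<I<I_c$ and $K\to\infty$. Then $\mathrm{OS}/\mathrm{PR}(\hat\Sigma^{(1)})\rightsquigarrow\psi_\rho/\tilde C_0^2$. This ratio exceeds $1$ and increases strictly with $\rho$. For independent contexts,*
$$\lim_{I\uparrow I_c}\frac{\psi_0}{\tilde C_0^2}=\frac{(g^4+1)^2}{(g^2-1)^4}>1 .$$

Thus the approach of OS to its baseline described in [9] does not hold in ratio. At $g=3$, even independent contexts stay a factor of about $1.64$ above it at the transition.

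## Discussion

Theorem 1 connects the stationary DMFT formula to the finite network for every gain and input strength in the chaotic phase. Theorems 2 and 3 give properties of that formula that were either seen only numerically or not predicted.

Two parts of the picture in [9] remain unproved. First, our trials begin with annealing, and we do not show that the noise-free network reaches the same state from i.i.d. initial conditions. Second, recording times of order $N$ are obtained by pooling trials. Replacing them by one trajectory of that length requires the ergodicity assumed in [8, 9]. Theorem 2 concerns the stationary formula itself, so it applies however the stationary state is reached. We also do not show that the maximum of $\mathrm{PR}_\infty$ is unique.

## References

1. H. Sompolinsky, A. Crisanti, H.-J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.* 61, 259 (1988).
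2. A. Crisanti, H. Sompolinsky. Path integral approach to random neural networks. *Phys. Rev. E* 98, 062120 (2018).
3. K. Rajan, L. F. Abbott, H. Sompolinsky. Stimulus-dependent suppression of chaos in recurrent neural networks. *Phys. Rev. E* 82, 011903 (2010).
4. G. Ben Arous, A. Guionnet. Large deviations for Langevin spin glass dynamics. *Probab. Theory Relat. Fields* 102, 455 (1995).
5. J. Touboul. Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang. arXiv:2610.38893.
6. D. G. Clark, L. F. Abbott, A. Litwin-Kumar. Dimension of activity in random neural networks. *Phys. Rev. Lett.* 131, 118401 (2023).
7. X. Shen, Y. Hu. Covariance spectrum in nonlinear recurrent neural networks. arXiv:2508.05288.
8. D. G. Clark. Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489.
9. Z. Zhao, M. J. Pasek, I. M. Nemenman. Random neural networks match observed dimensionality of neural population recordings and motivate stronger experimental tests. arXiv:2605.26551.
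10. C. Chun, A. Canatar, S. Chung, D. Lee. Estimating dimensionality of neural representations from finite samples. arXiv:2509.26560.
11. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.* 325, 333 (2014).
12. M. Celentano, C. Cheng, A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.
13. T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Math. Z.* 28, 161 (1928).

## Methods

We first solve the stationary equation. We then compute the limit $N\to\infty$ on a fixed time interval, and pass to $L\to\infty$ using the annealing schedule. The last three subsections analyze Eq. 3.

We use Price's formula: for a centered Gaussian pair, a change in the covariance matrix changes $\mathbb E\,\phi(X)\phi(X')$ by
$$dF=\mathbb E[\phi'(X)\phi'(X')]\,dy+\tfrac12\mathbb E[\phi''(X)\phi(X')]\,du+\tfrac12\mathbb E[\phi(X)\phi''(X')]\,dv.\tag{6}$$
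In particular, $F$ is Lipschitz on positive semidefinite $2\times2$ matrices.

### Solving the stationary equation (Lemma 1)

We use the mechanical analogy of [1, 2]. With $x_\tau=\Delta_\tau/(a+\Delta_0)$ and $P(y)=\iota+\kappa S(y)$, Eq. 2 reads $\ddot x=x-P(x)$. Define
$$M(x,q)=\frac{2}{(x-q)^2}\int_q^x\big(S(y)-S(q)\big)dy=2\int_0^1(1-u)\,S'\big(q+u(x-q)\big)\,du .$$
This is strictly increasing in each argument on $[0,1)^2$.

A chaotic solution satisfies $P(q)=q$. Conservation of energy then gives
$$\dot x^2=(x-q)^2\big(1-\kappa M(x,q)\big),\qquad \kappa M(p,q)=1 .\tag{7}$$
Conversely, suppose that $0\le q<p<1$, $P(q)=q$ and $\kappa M(p,q)=1$. The expression for $\dot x^2$ is then positive on $(q,p)$, with a simple zero at $p$ and a double zero at $q$. It therefore determines a unique chaotic solution. Moreover $\nu=S'(q)/M(p,q)<1$.

The two conditions on $(p,q)$ are equivalent to
$$(1-p)M(p,q)=g^{-2},\qquad I^2=a\Big(\frac q{1-p}-g^2S(q)\Big).\tag{8}$$
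For $0\le y\le p$ we have $(1-p)S''(y)/S'(y)\le y/(1+y)<1$. Hence $(1-p)M(p,q)$ has negative $p$-derivative on $[q,1)$, where it falls from $\sqrt{(1-q)/(1+q)}$ to $0$. So the first equation has a solution $p>q$ exactly when
$$q<p_c:=\frac{g^4-1}{g^4+1}.$$
The solution $p(q)$ is unique and smooth on $[0,p_c]$, with $p'>0$ and $p(p_c)=p_c$. Along it,
$$\frac{d(I^2)}{dq}=a\Big(\frac{1-\nu}{1-p}+\frac{q\,p'}{(1-p)^2}\Big)>0 .\tag{9}$$
Thus $I$ increases from $0$ to $I_c$ as $q$ goes from $0$ to $p_c$. ∎

The map $y\mapsto\rho\iota+\kappa S(y)$ sends $[0,q]$ into itself with Lipschitz constant $\nu<1$, so $q_\rho$ is well defined.

### Fluctuations on a fixed time interval

Fix a horizon $t_*$ and a bounded measurable schedule $D\ge0$. Take finitely many replicas $\alpha$ of Eq. 1 with the same $J$, independent initial conditions and noises, and input correlations $\rho_{\alpha\beta}$. Each satisfies
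$$h^\alpha(t)=u^\alpha(t)+\int_0^te^{-(t-v)}Jr^\alpha(v)\,dv,$$
where $u^\alpha$ solves Eq. 1 with $J=0$. Let
$$(\mathcal GQ)(t,s)=\int_0^t\!\!\int_0^se^{-(t-t')-(s-s')}Q(t',s')\,ds'dt'.$$
The *one-site process* $(\mathsf h^\alpha(t))$ is the centered Gaussian process with covariance
$$\Delta^{\alpha\beta}(t,s)=\delta_{\alpha\beta}\,e^{-t-s}\Big(\Delta_0+2\int_0^{t\wedge s}e^{2v}D(v)\,dv\Big)+\mathcal G\big(I^2\rho_{\alpha\beta}+g^2C^{\alpha\beta}\big)(t,s),\tag{10}$$
where $C^{\alpha\beta}(t,s)=\mathbb E\,\phi(\mathsf h^\alpha(t))\phi(\mathsf h^\beta(s))$.

Since $F$ is Lipschitz, Picard iteration gives a positive semidefinite solution. By Gronwall's inequality it is unique among continuous kernels whose $2\times2$ principal submatrices are positive semidefinite. Hence $\Delta^{\alpha\alpha}$ does not depend on $\alpha$, and for $\alpha\ne\beta$ the kernel $\Delta^{\alpha\beta}$ depends on the pair only through $\rho_{\alpha\beta}$.

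Give replicas $1\pm$ the input $f^1$ and replicas $2\pm$ the input $f^2$. Define
$$\mathsf d^\mu=\frac{\phi(\mathsf h^{\mu+})-\phi(\mathsf h^{\mu-})}{\sqrt2},\qquad \mathsf Z(t,s)=\mathsf d^1(t)\,\mathsf d^2(s),$$
$$A(t,s)=g^2\,\mathbb E\,\phi'(\mathsf h^{1+}(t))\phi'(\mathsf h^{2+}(s)),\qquad \mathcal TQ=A\cdot\mathcal GQ .$$
Let $\mathcal F$ be generated by $J$ and the inputs, and let $\Sigma^\mu(t)=\operatorname{Cov}(r^{\mu+}(t)\mid\mathcal F)$.

**Proposition 1.** *For $t,s\le t_*$, in probability as $N\to\infty$,*
$$\frac{\tilde r^{1+}(t)\cdot\tilde r^{1+}(s)}N\to\mathbb E\,\mathsf d^1(t)\mathsf d^1(s),\qquad \frac{\operatorname{Tr}\Sigma^1(t)\Sigma^2(s)}N\to\Psi(t,s):=\mathbb E\Big[\Big(\sum_{j\ge0}\mathcal T^j\mathsf Z\,(t,s)\Big)^2\Big].$$

*Proof.* The event $\Omega=\{\|J\|\le3g\}$ has probability tending to one. Constants may depend on $g,I,t_*$ and $\sup D$, but not on $N$ or the time step $\delta$ below.

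**Step 1: moment bounds.** On $\Omega$, Gronwall's inequality makes $u\mapsto h$ Lipschitz with constant $e^{3gt_*}$ for the norm $\sup_t|\cdot|$. Given $\mathcal F$, the vector $r(t)$ is therefore a $C$-Lipschitz function of the Gaussian data $(h(0),B)$ in their Cameron–Martin norm. Gaussian concentration gives, for $\mathcal F$-measurable unit vectors $v$,
$$\mathbb E\big[(v\cdot\tilde r(t))^{2n}\mid\mathcal F\big]\le C_n\quad\text{on }\Omega.$$
Distinct replicas are independent given $\mathcal F$, and $|\tilde r|\le2\sqrt N$. So on $\Omega$,
$$\|\Sigma^\mu(t)\|\le C,\qquad \mathbb E\big[(\tilde r^\alpha(t)\cdot\tilde r^\beta(s))^{2n}\mid\mathcal F\big]\le C_nN^n\quad(\alpha\ne\beta).\tag{11}$$

**Step 2: time discretization.** This route to DMFT follows [12]. For $\delta\le1$ and $t_n=n\delta$, define in each replica
$$h^\delta_n=u(t_n)+\delta\zeta_n+\sum_{k<n}G_{nk}J\phi(h_k^\delta),\qquad G_{nk}=\int_{t_k}^{t_{k+1}}e^{-(t_n-v)}dv .$$
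The $\zeta_n$ are standard Gaussian vectors, independent across steps and replicas and of everything else. Extend $h^\delta$ as a step function. Step 1 applies to it unchanged.

We have $\mathbb E[1_\Omega|h(t)-h(t_n)|^2]\le C\delta N$ for $t\in[t_n,t_{n+1}]$. Gronwall's inequality then gives $\mathbb E[1_\Omega|r(t)-r^\delta(t)|^2]\le C\delta N$.

For random vectors $X,X'$, Cauchy–Schwarz applied to each row gives
$$\|\operatorname{Cov}(X,X')\|_F^2\le\|\operatorname{Cov}X'\|\;\mathbb E|X|^2 .$$
Apply this, given $\mathcal F$, to $\Sigma-\Sigma^\delta=\operatorname{Cov}(r-r^\delta,r)+\operatorname{Cov}(r^\delta,r-r^\delta)$. With Eq. 11 we get $\mathbb E[1_\Omega\|\Sigma-\Sigma^\delta\|_F^2]\le C\delta N$. Discretization therefore changes $\operatorname{Tr}\Sigma^1(t)\Sigma^2(s)/N$, and every overlap $r^\alpha(t)\cdot r^\beta(s)/N$, by $O(\sqrt\delta)$ in $L^1(\Omega)$.

**Step 3: a central limit theorem for the discrete system.** We use Gaussian conditioning, as in [11]. Number the pairs (time, replica) by $\gamma=1,\dots,n_*$ in order of time, and drop the superscript $\delta$. The recursion becomes
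$$h^\gamma=u^\gamma+\sum_{\gamma'<\gamma}G_{\gamma\gamma'}Jr^{\gamma'},$$
where $G$ couples only equal replicas and $u$ now includes $\delta\zeta$. The rows $u_i\in\mathbb R^{n_*}$ are i.i.d. centered Gaussians with covariance $U\succeq\delta^2\,\mathrm{Id}$.

Gram–Schmidt gives $r^\gamma=\sqrt N\sum_{\gamma'\le\gamma}\Lambda^N_{\gamma\gamma'}e_{\gamma'}$ with orthonormal $e_\gamma$ and $\Lambda^N_{\gamma\gamma}\ge0$. In degenerate cases choose $e_\gamma$ by any measurable rule. Each $e_\gamma$ is a function of $u$ and $Je_1,\dots,Je_{\gamma-1}$. Hence the vectors $\xi^\gamma=\sqrt N Je_\gamma/g$ are i.i.d. standard Gaussian and independent of $u$.

The overlap matrix $C^N=(r^\gamma\cdot r^{\gamma'}/N)$ thus satisfies the exact identity
$$C^N=\Lambda^N(\Lambda^N)^{\mathsf T}=H_N(\Lambda^N),\qquad H_N(\Lambda)=\frac1N\sum_i\phi(u_i+gG\Lambda\xi_i)^{\otimes2}.$$
For deterministic $\Lambda$, $H_N(\Lambda)$ is an i.i.d. average with mean $\mathbb F(U+g^2G\Lambda\Lambda^{\mathsf T}G^{\mathsf T})$. Here $\mathbb F(\Delta)_{\gamma\gamma'}=F(\Delta_{\gamma\gamma},\Delta_{\gamma'\gamma'},\Delta_{\gamma\gamma'})$. The first two derivatives of $H_N$ are $O_{\mathbb P}(1)$, uniformly in $\Lambda$.

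Let $C_*$ solve the triangular recursion $C_*=\mathbb F(U+g^2GC_*G^{\mathsf T})$. The underlying Gaussian vector has a positive density, so $C_*$ is positive definite. Let $\Lambda_*$ be its Cholesky factor.

We claim that $\Lambda^N-\Lambda_*=O_{\mathbb P}(N^{-1/2})$. Suppose this holds for the leading block of size $\gamma-1$. The leading block of size $\gamma$ of $H_N(\Lambda)$ depends only on that smaller block. So the leading $\gamma$-block of $C^N-C_*$ is $O_{\mathbb P}(N^{-1/2})$. The Cholesky map is smooth at positive definite matrices, which completes the induction.

Taylor expansion and the law of large numbers for the derivative of $H_N$ now show that $\Xi^N=\sqrt N(C^N-C_*)$ obeys
$$\Xi^N=\sqrt N\big(H_N(\Lambda_*)-C_*\big)+d\mathbb F\big[g^2G\,\Xi^NG^{\mathsf T}\big]+o_{\mathbb P}(1).$$
The linear map on the right is nilpotent, because $G$ is strictly lower triangular. So $\Xi^N$ converges in law to the solution of
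$$\Xi=Z+d\mathbb F[g^2G\,\Xi\, G^{\mathsf T}].$$
Here $Z$ is centered Gaussian with the covariance of $\phi(\mathsf h)^{\otimes2}$, for the discrete one-site process $\mathsf h$.

**Step 4: antisymmetrization.** Use eight replicas $\mu\pm$, $\mu=1,\dots,4$, with input $f^1$ for odd $\mu$ and $f^2$ for even $\mu$. Put
$$d^\mu=\frac{r^{\mu+}-r^{\mu-}}{\sqrt2},\qquad Q_N^{12}(t,s)=\frac{d^1(t)\cdot d^2(s)}{\sqrt N},$$
and define $Q_N^{34}$ likewise. The entry of $C_*$ between $(t,1\epsilon)$ and $(s,2\epsilon')$ does not depend on the signs $\epsilon,\epsilon'$. Hence
$$Q_N^{12}(t,s)=\tfrac12\sum_{\epsilon,\epsilon'}\epsilon\epsilon'\,\Xi^N_{(t,1\epsilon),(s,2\epsilon')}.$$
Apply the same signed sum to the equation for $\Xi$. Each of the last two terms of Eq. 6 depends on only one of the signs, so both cancel. What remains is $Q^{12}=Z^{12}+\mathcal T^\delta Q^{12}$, where $\mathcal T^\delta$ is the discrete version of $\mathcal T$ and $Z^{12}$ has the covariance of $\mathsf Z$. Thus $Q^{12}(t,s)$ has variance $\Psi^\delta(t,s)$, the discrete version of $\Psi$.

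Exchanging replicas $1+$ and $1-$ reverses the sign of $Q^{12}$ and preserves $Q^{34}$. These jointly Gaussian limits are therefore independent, and they have the same law.

Let $V_N=\operatorname{Tr}\Sigma^1(t)\Sigma^2(s)/N$ for the discrete system. Then
$$V_N=\mathbb E[(Q_N^{12})^2\mid\mathcal F],\qquad V_N^2=\mathbb E[(Q_N^{12}Q_N^{34})^2\mid\mathcal F].$$
Equation 11 gives uniform integrability on $\Omega$. So $\mathbb E[1_\Omega V_N]\to\Psi^\delta$ and $\mathbb E[1_\Omega V_N^2]\to(\Psi^\delta)^2$, and $V_N\to\Psi^\delta$ in probability.

**Step 5: removing the discretization.** The discrete version of $\mathcal G$ differs from $\mathcal G$ by $O(\delta)$ as an operator for the supremum norm. By Gronwall's inequality the discrete one-site covariances converge uniformly to the solution of Eq. 10. Both $\mathcal T^j$ and $(\mathcal T^\delta)^j$ have norm at most $(gt_*)^{2j}/j!^2$, so $\Psi^\delta\to\Psi$. With Step 2 this proves the second limit.

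It also proves that $r^\alpha(t)\cdot r^\beta(s)/N\to C^{\alpha\beta}(t,s)$, in $L^1$ because overlaps are bounded. If $r',r''$ are two further replicas with the same input as $r$, then
$$\tilde r(t)\cdot\tilde r(s)=\mathbb E\big[(r-r')(t)\cdot(r-r'')(s)\mid\mathcal F,r\big].$$
The first limit follows. ∎

### The annealing schedule

When the variance is held fixed, Eq. 10 becomes order preserving. We use this to construct the solution first and read off the noise afterwards.

**Construction.** For $t\ge s\ge0$ define
$$(\mathcal Ay)(t,s)=p\,e^{-(t-s)}+\int_s^t\!du\int_0^s\!dv\;e^{-(t-u)-(s-v)}P(y(u,v)).$$
This map is monotone, since $P$ is increasing. Also $P\ge0$ on $[0,p]$. From $P(x_\tau)=x_\tau-\ddot x_\tau$, integration by parts gives
$$\int_0^\infty e^{-v}P(x_{\tau+v})\,dv=x_\tau+\dot x_\tau .$$
So $x_{t-s}$ is a fixed point of $\mathcal A$ once the lower limit $0$ is replaced by $-\infty$, and is therefore a supersolution for $\mathcal A$ itself.

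The iterates $\mathcal A^n0$ thus increase to a continuous fixed point with $0\le x(t,s)\le x_{t-s}$. By induction each iterate is nondecreasing under a common forward shift of $t$ and $s$. Hence $x(s+\tau,s)\uparrow X(\tau)\le x_\tau$ as $s\to\infty$.

**The limit is the chaotic solution.** By monotone convergence, $X$ satisfies the fixed-point equation with lower limit $-\infty$. Differentiating gives $\ddot X=X-P(X)$, with $X(0)=p$.

We have $y-P(y)<0$ on $[0,q)$, because $P(q)=q$ and $P'\le\nu$ there. If $X$ went below $q$, it would at some point be below $q$ with negative slope. It would then stay concave until it became negative, which is impossible. So $q\le X(\tau)\le x_\tau$ and $X(\tau)\to q$.

Thus $X$ has the same energy as $x_\tau$, and Eq. 7 gives $\dot X(0)=0$. Uniqueness for the differential equation gives $X(\tau)=x_\tau$.

**The schedule.** Define
$$D_*(t)=(a+\Delta_0)\Big(p-\int_0^te^{-\tau}P\big(x(t,t-\tau)\big)\,d\tau\Big).\tag{12}$$
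The integral increases to $x_0+\dot x_0=p$, so $D_*\downarrow0$.

Extend $x(t,s)$ symmetrically, and put
$$y(t,s)=e^{-t-s}\Big(p+\frac{2}{a+\Delta_0}\int_0^{t\wedge s}e^{2v}D_*(v)\,dv\Big)+\mathcal G[P(x)](t,s).$$
By Eq. 12, $\frac d{dt}y(t,t)=2(p-y(t,t))$, so $y(t,t)=p$. Splitting the outer integral of $\mathcal G$ at $s$ then gives $y=\mathcal Ax=x$ for $t\ge s$. By uniqueness, $\Delta^{\alpha\alpha}=(a+\Delta_0)x$ is the solution of Eq. 10 for $D=D_*$.

**Distinct replicas.** If $\alpha\neq\beta$ have input correlation $\rho$, then $\bar x=\Delta^{\alpha\beta}/(a+\Delta_0)$ solves $\bar x=\mathcal G(\rho\iota+\kappa S(\bar x))$. Iterating from $0$ gives $0\le\bar x\le q_\rho$. By Fatou's lemma, $\ell=\liminf_{t,s\to\infty}\bar x(t,s)$ satisfies $\ell\ge\rho\iota+\kappa S(\ell)$, which forces $\ell=q_\rho$. By Eq. 6,
$$A=\kappa S'(\bar x)\le\nu,\qquad A(t,s)\to\nu_\rho\quad(t,s\to\infty).$$

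**Switching the noise off.** Compare the solutions of Eq. 10 for $D_*$ and $D_*1_{[0,L]}$. Let $E(t)$ be their largest difference on $[0,t]^2$. Then $E=0$ up to time $L$. Afterwards $E(t)\le D_*(L)+C\int_L^tE$, with $C$ independent of $L$. So $E(L+T)\le e^{CT}D_*(L)\to0$.

For the actual trials, the one-site covariances at times $L+t$ and $L+s$ therefore converge, for fixed $t,s\le T$. The limits are those of
$$\mathsf h^{\mu\pm}_t=\sqrt{\Delta_\infty}\,z_\mu+\tilde h^{\mu\pm}_t,$$
with the four $\tilde h^{\mu\pm}$ independent. Also $0\le A\le(1+\nu)/2$ on $[0,L+T]^2$ for large $L$. In the limit, $\mathsf d^1$ and $\mathsf d^2$ are independent given $(z_1,z_2)$, with autocovariances $c_{z_1}$ and $c_{z_2}$.

Each application of $\mathcal G$ averages over independent exponential delays of the two times, discarding negative times. By bounded convergence,
$$\mathbb E\big[(\mathcal T^j\mathsf Z)(\mathcal T^l\mathsf Z)\big](L+t,L+s)\to\nu_\rho^{j+l}\,\mathbb E\big[b_{jl}(z_1)b_{jl}(z_2)\big].$$
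These terms are bounded by $4((1+\nu)/2)^{j+l}$, so we may sum over $j,l$. As $L\to\infty$, boundedly for $t,s\in[0,T]$,
$$\Psi(L+t,L+s)\to\psi_\rho,\qquad \mathbb E\,\mathsf d^1(L+t)\mathsf d^1(L+s)\to\tilde C_{t-s}.\tag{13}$$

### Finitely many trials (Theorem 1)

Separating equal from distinct trials gives
$$\frac{\operatorname{Tr}\hat\Sigma^2}{N}=\frac NK\,Y_0+\Big(1-\frac1K\Big)Y,\qquad Y_0=\frac1K\sum_k\frac{\operatorname{Tr}\hat\Sigma_k^2}{N^2},$$
where the second term is absent for $K=1$. Here
$$\operatorname{Tr}\hat\Sigma_k\hat\Sigma_{k'}=\frac1{T^2}\iint\big(\tilde r^k(t)\cdot\tilde r^{k'}(s)\big)^2dt\,ds .$$
The summands of $Y_0$ are bounded and identically distributed, and they converge in $L^1$ by Proposition 1. The same holds for $\operatorname{Tr}\hat\Sigma_k/N$. By Eq. 13, for any $K_N$,
$$\frac{\operatorname{Tr}\hat\Sigma}N\rightsquigarrow\tilde C_0,\qquad Y_0\rightsquigarrow\frac1T\int_{-T}^T\Big(1-\frac{|\tau|}T\Big)\tilde C_\tau^2\,d\tau>0 .$$

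Next, $\mathbb E[Y\mid\mathcal F]$ is the average of $\operatorname{Tr}\Sigma^1(t)\Sigma^1(s)/N$ over the window. By Proposition 1 with $\rho=1$ and Eqs. 11 and 13, this average $\rightsquigarrow\psi>0$.

On $\Omega$, the summands of $Y$ have bounded conditional second moments by Eq. 11. Summands with disjoint index pairs are conditionally independent. So $\operatorname{Var}(Y\mid\mathcal F)\le C/K$, which proves Eq. 5.

For every $K\ge1$, the term $(1-1/K)Y$ thus differs from the window average by $O_{\mathbb P}(K^{-1/2})$. Since $K^{-1/2}\le N^{-1/2}(1+N/K)$, this error is negligible relative to the bracket in Eq. 4. This proves Eq. 4. ∎

### Weak input (Theorem 2a)

For a bounded even function $R\ge0$, define
$$\Phi(\nu,R)=\sum_{j,l\ge0}\nu^{j+l}\big(\mathbb E\,R(\Gamma_j-\Gamma'_l)\big)^2 .$$
This is nondecreasing in $\nu$ and in $R$. By Eq. 9, $I^2$ is asymptotic to a positive multiple of $q$ as $q\to0$. We therefore vary $q$ near $0$, with $p=p(q)$.

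**Differences between neurons are of second order.** Since $\phi$ is odd, $c_z(\tau)$ is an even function of $\sqrt{\Delta_\infty}z$. Its second derivative in that variable is uniformly bounded. Hence $|c_z(\tau)-c_0(\tau)|\le Cqz^2$ and $\operatorname{Var}_z b_{jl}\le Cq^2$, uniformly in $\tau,j,l$. With $R_q(\tau)=\tilde C_\tau/\tilde C_0$,
$$1/\mathrm{PR}_\infty=\Phi(\nu(q),R_q)+O(q^2).\tag{14}$$

**Three inequalities.** Write $M(x)=M(x,0)$ and
$$\lambda(x)=\frac{M'(x)}{M(x)},\qquad \eta(x)=\partial_q\log M(x,q)\big|_{q=0}=\frac2x\Big(1-\frac1{M(x)}\Big).$$
The next lemma is proved in the Appendix.

**Lemma 2.** *The function $\lambda$ is positive and increasing on $(0,1)$. For $0<p<1$, $0<w<1$ and $x=wp$:*

*(i) $\eta(p)\ge p/6$;*

*(ii) $\eta(p)-\eta(x)\ge(1-w)\lambda(x)$;*

*(iii) $\dfrac{(1-w)S'(x)-1}{S(x)}+\dfrac1{S(p)}\le\dfrac{\pi p}{48}$.*

In the derivatives and first-order bounds below, $p$ and $p'>0$ are evaluated at $q=0$.

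**The feedback weakens.** From $\nu=S'(q)/M(p,q)$ and (i),
$$\frac{d\log\nu}{dq}\Big|_{q=0}=-\eta(p)-p'\lambda(p)\le-\frac p6 .\tag{15}$$

**The preactivation decorrelates faster.** Let $w_q(\tau)=(x_\tau-q)/(p-q)$. Equation 7 becomes
$$\dot w^2=w^2(1-w)V(w,q),\qquad V(w,q)=\frac1{1-w}\Big(1-\frac{M(q+w(p-q),q)}{M(p,q)}\Big).\tag{16}$$
The function $V$ extends smoothly to $w\in[0,1]$. At $q=0$, with $x=wp$,
$$(1-w)\,\partial_qV=\frac{M(x)}{M(p)}\Big[\eta(p)-\eta(x)-(1-w)\lambda(x)+p'\big(\lambda(p)-w\lambda(x)\big)\Big].$$
By (ii) and the monotonicity of $\lambda$, we get $\partial_qV\ge p'\lambda(p)/M(p)>0$ on $[0,1]$. By compactness, $V(w,q)\ge V(w,0)$ for all $w$ once $q$ is small. The time needed to fall from $1$ to any level is then no longer than at $q=0$. Hence $w_q(\tau)\le w_0(\tau)$ for all $\tau$.

**The rate autocorrelation can grow only slightly.** We have $R_q=\Theta(w_q,q)$, where
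$$\Theta(w,q)=\frac{S(q+w(p-q))-S(q)}{S(p)-S(q)}$$
is increasing in $w$. The function $\log(\Theta/w)$ extends smoothly to $w\in[0,1]$. Its $q$-derivative at $0$ is the left side of (iii) plus
$$\frac{p'}p\Big(\frac{xS'(x)}{S(x)}-\frac{pS'(p)}{S(p)}\Big).$$
This last term is nonpositive, since $xS'(x)/S(x)=\tan\theta/\theta$ with $\theta=S(x)$ is increasing. Uniformly in $\tau$, therefore,
$$R_q\le\Theta(w_0,q)\le\Big(1+\frac{\pi p}{48}\,q+O(q^2)\Big)R_0 .\tag{17}$$

**Conclusion.** The term $j=l=0$ of $\Phi(\nu(q),R_q)$ equals $1$. Every other term has two factors of $R_q$ and at least one factor of $\nu(q)$. Equations 15 and 17 give
$$\Phi(\nu(q),R_q)-1\le\Big(1-\frac{(4-\pi)p}{24}\,q+O(q^2)\Big)\big(\Phi(\nu(0),R_0)-1\big).$$
Since $\Phi(\nu(0),R_0)>1$ and $\pi<4$, Eq. 14 proves part (a). ∎

### Near the transition (Theorem 2b)

Let $q\uparrow p_c$, and set $\varepsilon=p-q$ and $m^2=1-\nu$.

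**Scales.** At $(p_c,p_c)$, the two partial derivatives of $M$ are $S''/3$ and $2S''/3$, and $S''/S'=p_c/(1-p_c^2)$. Differentiating Eq. 8 gives $p'(p_c)=2p_c/(3+2p_c)$. Hence $\varepsilon\sim3(p_c-q)/(3+2p_c)$, and Eq. 9 gives
$$I_c^2-I^2\sim\frac{2a\,p_c^2\,\varepsilon}{3(1-p_c)^2}.$$
In Eq. 16 we have $V(0,q)=m^2$ and, uniformly in $w$,
$$V(w,q)=\frac{p_c\,\varepsilon}{3(1-p_c^2)}+O(\varepsilon^2).$$
Since $(1+p_c)/(1-p_c)=g^4$, it follows that
$$m^2\sim\frac{\pi\,(I_c^2-I^2)}{4g^4p_c}.\tag{18}$$
The function $W(y)=\operatorname{sech}^2(y/2)$ solves $W'^2=W^2(1-W)$. Comparing travel times in Eq. 16 gives
$$W(m_+\tau)\le w_q(\tau)\le W(m_-\tau),\qquad m_\pm=m(1\pm C\varepsilon).\tag{19}$$

**Differences between neurons.** The fluctuating part $\tilde h$ has variance $O(\varepsilon)$. Integrating Price's formula in the covariance, with the mean held fixed, gives
$$c_z(\tau)=(\Delta_0-\Delta_\infty)\,w_q(\tau)\Big(\phi'\big(\sqrt{\Delta_\infty}z\big)^2+O(\sqrt\varepsilon)\Big),$$
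uniformly in $z$ and $\tau$. Here $\phi'(h)=e^{-\pi h^2/4}$ and $\pi\Delta_\infty\to g^4-1$. So $\mathbb E_z\phi'^2\to g^{-2}$ and $\mathbb E_z\phi'^4\to(2g^4-1)^{-1/2}$. Substituting in Eq. 3,
$$\mathrm{PR}_\infty\sim\frac{\sqrt{2g^4-1}}{g^4\,\Phi(\nu,w_q)}.\tag{20}$$

**The collective factor.** Let $n$ be either of $m_\pm$, and let $R(\tau)=W(n\tau)$. Its Fourier transform is $\hat R(\omega)=\hat W(\omega/n)/n$, with $\hat W(u)=4\pi u/\sinh\pi u$. Using $\mathbb Ee^{i\omega\Gamma_j}=(1-i\omega)^{-j}$ and summing two geometric series,
$$\Phi(\nu,R)=\iint\frac{(1+\omega_1^2)(1+\omega_2^2)\,\hat R(\omega_1)\hat R(\omega_2)}{(m^2-\omega_1\omega_2)^2+(\omega_1+\omega_2)^2}\,\frac{d\omega_1d\omega_2}{4\pi^2}.$$
As in the calculation for $I=0$, $g\downarrow1$ in [6], the integral concentrates near $\omega_1+\omega_2=0$. Substitute $\omega_1=nu$ and $\omega_2=-nu+n^2v$:
$$n^3\Phi(\nu,R)=\iint\frac{(1+n^2u^2)\big(1+n^2(u-nv)^2\big)\,\hat W(u)\hat W(u-nv)}{(m^2/n^2+u^2-nuv)^2+v^2}\,\frac{du\,dv}{4\pi^2}.$$
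For small $n$, the numerator is at most $C(1+u^2)\hat W(u)$. The denominator is at least $c(1+v^2)$, as one sees by treating $|v|\le1$ and $|v|>1$ separately. By dominated convergence,
$$n^3\Phi(\nu,R)\to\frac1{4\pi}\int\frac{\hat W(u)^2}{1+u^2}\,du=8\pi\int_0^\infty\frac{u^2\,du}{(1+u^2)\sinh^2\pi u}.$$
Binet's formula for the trigamma function at $1$, followed by integration by parts, gives
$$\frac{\pi^2}6-\frac32=4\int_0^\infty\frac{u\,du}{(1+u^2)^2(e^{2\pi u}-1)}=\pi\int_0^\infty\frac{u^2\,du}{(1+u^2)\sinh^2\pi u}.$$
By Eq. 19 and the monotonicity of $\Phi$, we obtain $m^3\Phi(\nu,w_q)\to4(\pi^2-9)/3$. Equations 18 and 20 now give part (b).

Finally, the terms of Eq. 3 are continuous in $I$, and the series converges locally uniformly on $[0,I_c)$. So $\mathrm{PR}_\infty$ is continuous, and parts (a) and (b) force an interior maximum. ∎

### Two contexts (Theorem 3)

The quantity $\operatorname{Tr}\hat\Sigma^{(1)}\hat\Sigma^{(2)}/N$ is an average over $K^2$ pairs of distinct trials. The argument used for $Y$, now with input correlation $\rho$, shows that it $\rightsquigarrow\psi_\rho$. The proof of Theorem 1 shows that $\|\hat\Sigma^{(1)}\|_F/\|\hat\Sigma^{(2)}\|_F\rightsquigarrow1$. Hence $\mathrm{OS}/\mathrm{PR}(\hat\Sigma^{(1)})\rightsquigarrow\psi_\rho/\tilde C_0^2$.

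For $I>0$, both $q_\rho$ and $\nu_\rho$ increase strictly with $\rho$. Expanding $b_{jl}$ in Hermite polynomials writes $\mathbb E[b_{jl}(z_1)b_{jl}(z_2)]$ as a power series in $q_\rho/q$. Its coefficients are nonnegative, and its constant term $(\mathbb E_zb_{jl})^2$ is positive. So $\psi_\rho$ increases strictly.

At $\rho=0$ we have $q_0=0$ and $\nu_0=\kappa$, so $\psi_0/\tilde C_0^2=\Phi(\kappa,R_q)>1$. As $I\uparrow I_c$, Eq. 19 gives $R_q\to1$ pointwise, while $\kappa\to2g^2/(g^4+1)<1$. By dominated convergence,
$$\Phi(\kappa,R_q)\to\Big(1-\frac{2g^2}{g^4+1}\Big)^{-2}=\frac{(g^4+1)^2}{(g^2-1)^4}.\qquad∎$$

## Appendix: Inequalities for the arcsine kernel (Lemma 2)

We have $M(x)=\sum_{n\ge0}M_nx^{2n}$, with
$$M_n=\frac{\binom{2n}n4^{-n}}{(2n+1)(n+1)},\qquad \frac{M_{n+1}}{M_n}=\frac{2n+1}{2n+3}\cdot\frac{2n+1}{2n+4}.$$
Kaluza's theorem [13] states that if $M_0=1$, $M_n>0$ and $M_{n+1}/M_n$ is nondecreasing, then all nonconstant coefficients of the reciprocal power series are nonpositive. So for $0\le x<1$,
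$$y(x):=\frac1{M(x)}=1-\sum_{n\ge1}\gamma_nx^{2n},\qquad \gamma_n\ge0,\quad\gamma_1=\frac1{12},\quad\gamma_2=\frac{13}{720}.$$
Also $y\ge1/M(1)=1/(\pi-2)>7/8$. In these terms,
$$\eta=2\sum_{n\ge1}\gamma_nx^{2n-1},\qquad \lambda=\frac2y\sum_{n\ge1}n\gamma_nx^{2n-1}.$$
This proves (i) and shows that $\lambda$ is positive and increasing.

**Proof of (ii).** We have
$$\frac{xy}2\,(x\eta'-\lambda)=\sum_{n\ge1}\big((2n-1)y-n\big)\gamma_nx^{2n}.$$
The term $n=1$ equals $-\gamma_1^2x^4-\gamma_1x^2\sum_{n\ge2}\gamma_nx^{2n}$. For $n\ge2$,
$$(2n-1)y-n-\gamma_1x^2\ge\frac58-\frac1{12}=\frac{13}{24}.$$
The whole sum is therefore at least $\big(\frac{13}{24}\cdot\frac{13}{720}-\frac1{144}\big)x^4>0$. So $\eta'(u)\ge\lambda(u)/u\ge\lambda(x)/p$ for $x\le u\le p$. Integrating gives (ii).

**Proof of (iii).** Call the left side $E$, and put $\theta=S(x)$. Then
$$pE=(p-x)\,\frac{S'(x)-1}{S(x)}-\Big(\frac x{S(x)}-\frac p{S(p)}\Big).$$
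The function $-(x/S)'=(\tan\theta-\theta)/\theta^2$ is increasing. Hence
$$pE\le(p-x)\Big(\frac{\sec\theta-1}\theta-\frac{\tan\theta-\theta}{\theta^2}\Big)=(p-x)\,\frac{\theta-\sin\theta}{\theta^2\cos\theta}\le\frac{p-x}6\,S(x)S'(x).$$
Since $S(x)S'(x)/x$ is increasing, $S(x)S'(x)\le p\,S(w)S'(w)$. Write $w=\sin\beta$. Convexity of the tangent on $[0,\pi/4]$ gives
$$(1-w)S(w)S'(w)=\beta\tan\Big(\frac\pi4-\frac\beta2\Big)\le\beta\Big(1-\frac{2\beta}\pi\Big)\le\frac\pi8 .$$
Thus $pE\le\pi p^2/48$, which is (iii). ∎
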